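# Generalized Total Variation in the Plane – Rigidity of Piecewise Affine Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Second-order generalized total variation is widely regarded as the regularizer for piecewise affine images, and in one dimension Bregman iteration restores some of them exactly. We show that for the isotropic functional in the plane such solutions are rigid. For bounded data, all parameters and any number of Bregman steps, a smooth edge between two affine pieces with different slopes is either straight or an arc of one explicit curve. This curve is a translating soliton of an anisotropic curvature flow, and its size is fixed by the weighting parameter. In particular, such an edge is never closed.

On convex domains we also determine the form of those piecewise affine solutions, with finitely many smooth edges, whose gradient is an optimal auxiliary field. Each is the sum of an affine function, a piecewise constant function and kinks along disjoint chords that meet the boundary orthogonally. On a rectangle its gradient depends on one coordinate only.

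**Keywords** Total Generalized Variation, Exact Solutions, Source Conditions, Translating Solitons, Bregman Iteration

## 1 Introduction

Total variation denoising (cf. [ROF92]) is understood largely through its exact solutions. A disc is reproduced up to a loss of contrast (cf. [Mey01]), and Bregman iteration removes this loss (cf. [OBG⁺05]). The infimal convolution ICTV (cf. [CL97]) and the total generalized variation (cf. [BKP10, SST11]) aim at a similar behaviour for images with linear shading. We write GTV for the latter and study

$$\min_u\ \tfrac12\|u-f\|_{L^2(\Omega)}^2+\alpha\,\mathrm{GTV}_\beta(u) \tag{1.1}$$

on a bounded Lipschitz domain $\Omega\subset\mathbb R^2$, where

$$\begin{aligned}\mathrm{GTV}_\beta(u)&=\sup\Big\{\int_\Omega u\,\mathrm{div}^2q\,dx:\ q\in C_c^\infty(\Omega;\mathrm{Sym}^2(\mathbb R^2)),\ |q|\le\beta,\ |\mathrm{div}\,q|\le1\Big\}\\&=\min_{w\in BD(\Omega)}|Du-w|(\Omega)+\beta|Ew|(\Omega).\end{aligned}\tag{1.2}$$

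Here $Ew$ is the symmetrized derivative, all norms are Euclidean or Frobenius norms, and the second equality is [BV11, Theorem 3.1]. We call a minimizer $w$ an *optimal field* for $u$.

Benning, Brune, Burger and Müller [BBBM13] asked which images this model and its Bregman iteration recover exactly. They constructed piecewise affine examples in one dimension and extended them to the plane for anisotropic norms. They also showed that solutions are affine where the dual constraints are inactive, and suggested that piecewise affine solutions are typical.

The one-dimensional theory now supports this view (cf. [BKV13, PB15, PS15, IW21]). In higher dimensions there are results on extreme parameters (cf. [PV15]), on the inclusion of jump sets (cf. [Val14, CŁ23]) and on boundedness (cf. [BIM22]). To our knowledge, the geometry of piecewise affine solutions has remained undetermined.

We show that this geometry is severely restricted. By a *crease* of $u$ we mean a smooth connected curve near which $u$ is affine on either side, with slope difference $a=[\nabla u]\ne0$. The function $u$ may jump across it. Our first result, Theorem 1, states that for bounded data every crease of a solution or Bregman iterate is straight or satisfies

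$$\sqrt2\,\beta\kappa=s\,(e\cdot\nu)\big(1+(e\cdot\nu)^2\big)^{3/2},\qquad e=a/|a|. \tag{1.3}$$

Here $\kappa$ is the curvature, $\nu$ the normal and $s$ the sign of the jump $[u]$.

Equation (1.3) describes the translating solutions of the curvature flow with surface tension $|e\odot\nu|$ (cf. [AG89] for such flows). Up to rigid motions it has one curved solution, a U-shaped relative of the grim reaper, of width

$$\sqrt2\,\beta\int_{-\pi/2}^{\pi/2}(1+\cos^2\omega)^{-3/2}d\omega\approx2.70\,\beta .$$

Thus a linearly shaded disc on a flat background is never returned, whatever the bounded data and the parameters.

The main difficulty is that an optimal field need not equal $\nabla u$, even if $u$ is piecewise affine. A priori it is only of bounded deformation, and it might adapt to the edge. We prove that along a curved crease it cannot.

Our second result, Theorem 2, is global. It concerns convex domains and assumes that $\nabla u$ is an optimal field. This is the clean separation of jumps and slopes sought in [BBBM13], and it holds whenever the first-order dual constraint is inactive almost everywhere. We show that creases then cannot bend, branch, cross or carry a jump.

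In Section 2 we collect properties of the dual variables. Section 3 derives the shape of creases, and Section 4 treats junctions and the global structure. In Section 5 we draw the consequences for Bregman iteration.

## 2 Generalized Total Variation and its Dual Variables

A dilation of $\Omega$ reduces everything to $\beta=1$, and we assume this in all lemmas and proofs. Subdifferentials are taken in $L^2(\Omega)$. We write $a\odot b=\frac12(a\otimes b+b\otimes a)$, and $\nabla u$ is the density of the absolutely continuous part of $Du$.

An oriented curve has arclength $\sigma$, tangent $\tau$, normal $\nu=\tau^\perp$ (rotated counterclockwise) and curvature defined by $\tau'=\kappa\nu$. Its $+$ side is the one into which $\nu$ points, and $[v]=v^+-v^-$.

We use the following standard facts (cf. [Tem85]). In the plane $BD(\Omega)\subset L^2$. A field $w\in BD$ has one-sided $L^1$ traces on smooth curves, which are attained in the mean over thin strips and satisfy the Gauss–Green formula. The restriction of $Ew$ to such a curve is $[w]\odot\nu\,d\sigma$.

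### 2.1 Optimality Conditions

From now on $\eta\in\partial\mathrm{GTV}_1(u)$, the field $w$ is optimal for $u$, and

$$W=\nabla u-w,\qquad N=\frac{dEw}{d|Ew|}.$$

**Lemma 1 (Dual variables)** *There are a vector field $p$ and a symmetric tensor field $q$, vanishing outside $\Omega$, with $|p|,|q|\le1$ and $p=-\mathrm{div}\,q$, $\eta=-\mathrm{div}\,p$ in $\mathbb R^2$, such that:*

*(i) $p\cdot W=|W|$ almost everywhere.*

*(ii) $\int\varphi\,d|Ew|=\int\big(\varphi\,p\cdot w-q:(w\odot\nabla\varphi)\big)dx$ for $\varphi\in C_c^\infty(\Omega)$.*

*(iii) On smooth curves in $\Omega$ the normal traces satisfy $p\cdot\nu=\mathrm{sign}[u]$ where $[u]\neq0$, and $q\nu=N\nu$ where $[w]\ne0$.*

*Proof* By (1.2), GTV is a support function. Hence $\langle\eta,u\rangle=\mathrm{GTV}_1(u)$, and $\eta$ is the $L^2$-limit of $\mathrm{div}^2q_k$ for admissible $q_k$. Put $p_k=-\mathrm{div}\,q_k$ and let $p,q$ be weak-∗ limits. The nonnegative measures

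$$|Du-w|-p_k\cdot(Du-w)\qquad\text{and}\qquad|Ew|-q_k:Ew \tag{2.1}$$

have total mass $\mathrm{GTV}_1(u)-\int u\,\mathrm{div}^2q_k\to0$. This gives (i) and, after an integration by parts, (ii). On a curve it gives $p_k\to\mathrm{sign}[u]\,\nu$ and $q_k\to N$ in measure on the respective sets. Passing to the limit in the Gauss–Green formula yields (iii). ∎

The next lemma is a standard truncation argument (cf. [BIM22] for related bounds).

**Lemma 2 (Integrability)** *We have $u\in L^r(\Omega)$ for all $r<\infty$.*

*Proof* Let $v=\min\{(u-k)_+,1\}$. By the chain rule $Dv=\vartheta Du$, where $0\le\vartheta\le1$ and $\vartheta=0$ almost everywhere on $\{u\le k\}$. From (2.1),

$$\int\eta v=\int\vartheta\,d|Du-w|+\int\vartheta\,p\cdot w\ \ge\ |Dv|(\Omega)-2\int_{\{u>k\}}|w|.$$

Put $m_k=|\{u>k\}|$. For large $k$ the Sobolev–Poincaré inequality gives

$$m_{k+1}^{1/2}\le C\,\big\||\eta|+2|w|\big\|_{L^2(\{u>k\})}\,m_k^{1/2}\le\tfrac12m_k^{1/2}.$$

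So $m_k$ decays geometrically. The same argument applies to $-u$. ∎

### 2.2 A Mollification Estimate

We next show that $q$ varies slowly where $Ew$ has mass. The estimate is a counterpart of the stress regularity estimates in perfect plasticity (cf. [FS00]).

Let $\rho_h(y)=(2\pi h|y|)^{-1}$ for $|y|<h$ and $\rho_h=0$ otherwise, and write $z_h=\rho_h*z$. Define

$$\varepsilon_h^2=1-N:q_h\quad(|Ew|\text{-a.e.}),\qquad\delta_h^2=1-p\cdot p_h\quad(\text{where }W\ne0).$$

Since $|q-N(x)|^2\le2(1-N(x):q)$, and likewise for $p$, we have

$$\int\rho_h(x-y)|q(y)-N(x)|^2dy\le2\varepsilon_h^2(x),\qquad\int\rho_h(x-y)|p(y)-p(x)|^2dy\le2\delta_h^2(x). \tag{2.2}$$

In particular, $\varepsilon_h$ and $\delta_h$ control these deviations in the mean over any subset of $B_h(x)$ with area comparable to $h^2$. Fix a cutoff $\varphi=\chi^2$ with $\chi\in C_c^\infty(\Omega)$, and set

$$\mathcal D(h)=\int\varphi\,\varepsilon_h^2\,d|Ew|+\int\varphi\,\delta_h^2\,|W|\,dx .$$

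**Lemma 3** *For small $h$,*

$$\mathcal D(h)=\int\varphi\,(p-p_h)\cdot\nabla u\,dx-T(h),\qquad|T(h)|\le Ch\sqrt{\mathcal D(h)}+Ch^2|\log h|.$$

*Proof* Lemma 1 (i), (ii) and an integration by parts for $q_h$ give the identity with $T=\int(q-q_h):(w\odot\nabla\varphi)$.

Let $\Phi$ be radial and zero outside $B_h$, with $\Phi'(r)=(1-r/h)/(2\pi r)$. Then $q-q_h=\Phi*\Delta q$, $|\nabla\Phi|\le h\rho_h$ and $\|\Phi\|_1\le Ch^2$. Symmetric fields in the plane satisfy

$$\Delta q=\mathrm{cof}\,\nabla^2(\mathrm{tr}\,q)+2E(\mathrm{div}\,q)-(\mathrm{div}^2q)I,$$

as one checks componentwise. With $A=\Phi*\mathrm{tr}\,q$ we obtain

$$q-q_h=\mathrm{cof}\,\nabla^2A+\big(\mathrm{div}(\Phi*p)I-2E(\Phi*p)\big),$$

and in particular $A\in W^{2,\infty}$. Split $T=T_1+T_2$ accordingly.

Cofactors of Hessians are divergence free. For smooth $w$ we therefore have

$$\int\mathrm{cof}\,\nabla^2A:E(\varphi w)=0=\int\mathrm{cof}\,\nabla^2(\varphi A):Ew.$$

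Subtracting the two identities gives

$$T_1=\int\mathrm{cof}\big(2\nabla\varphi\odot\nabla A+A\nabla^2\varphi\big):dEw,$$

which extends to $w\in BD$ by mollification. Since $\nabla\Phi$ has mean zero, (2.2) gives $|\nabla A|\le2h\varepsilon_h$ at $|Ew|$-almost every point. Moreover $|A|\le Ch^2$ and $|\nabla\varphi|\le C\sqrt\varphi$. Hence $|T_1|\le Ch\sqrt{\mathcal D}+Ch^2$.

In $T_2$ we move the convolution with $\nabla\Phi$ onto the fields $v=w\,\partial_i\varphi$. This gives

$$|T_2|\le Ch\max_v\sup_{|y|\le h}\|v(\cdot+y)-v\|_1.$$

The identity $\Delta v=2\,\mathrm{div}Ev-\nabla\mathrm{tr}\,Ev$ represents $v$ as the convolution of the measure $Ev$ with a kernel that is homogeneous of degree $-1$ and smooth off the origin. The supremum is thus at most $Ch|\log h|$. ∎

## 3 Edges of Exact Solutions

### 3.1 Dual Variables near a Jump

Let $\Gamma$ be a crease on which $[u]>0$. We use coordinates $x=\gamma(\sigma)+t\nu(\sigma)$ with Jacobian $j=1-t\kappa$, and extend functions on $\Gamma$ constantly in $t$. Let $S_h=\{|t|<h\}$ and $S_h^+=\{0<t<h\}$. All estimates are local: they hold for small $h$ over compact subarcs.

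Reversing the orientation and replacing $u$ by $-u$ preserves $[u]>0$ and exchanges the two sides. It therefore suffices to argue on the $+$ side.

**Lemma 4** *Let $y$ be a bounded vector field on the $+$ side with integrable divergence and zero normal trace on $\Gamma$. Suppose that $-y\cdot\nu\ge c|y|^2$ with $c>0$. Put*

$$F(\sigma)=h^{-2}\int_0^h(h-t)\,y\cdot\tau\,dt,\qquad P_\ell=\{|\sigma-\sigma_0|<\ell,\ 0<t<h\}.$$

*Then*

$$\sup_{|\sigma-\sigma_0|\le\ell}|F|+h^{-2}\int_{P_\ell}|y\cdot\nu|\le C\Big(\frac h\ell+\frac1h\int_{P_{2\ell}}|\mathrm{div}\,y|\Big).$$

*Proof* From $j\,\mathrm{div}\,y=\partial_\sigma(y\cdot\tau)+\partial_t(j\,y\cdot\nu)$ we get $F'=R+Y$, where

$$R=h^{-2}\int_0^h(h-t)j\,\mathrm{div}\,y\,dt,\qquad Y=h^{-2}\int_0^hj|y\cdot\nu|\,dt\ge c'F^2/h.$$

Let $K=h^{-1}\int_{P_{2\ell}}|\mathrm{div}\,y|$ and $\tilde F=F-\int_{\sigma_0}^\sigma R$. Then $\tilde F'=Y\ge0$ and $|F-\tilde F|\le K$.

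Suppose that $\tilde F(\sigma_1)>2K$ with $|\sigma_1-\sigma_0|\le\ell$. Then $(-1/\tilde F)'\ge c'/(4h)$ on $(\sigma_1,\sigma_1+\ell)$, so $\tilde F(\sigma_1)\le4h/(c'\ell)$. Negative values are treated on $(\sigma_1-\ell,\sigma_1)$. This bounds $\tilde F$, and hence both $F$ and $\int Y$. ∎

The field $y=p-\nu$ is admissible by Lemma 1, because $1-p\cdot\nu\ge\frac12|p-\nu|^2$. With $\ell$ fixed and $\eta\in L^2$ we find $\int_{S_h}|p-\nu|^2\le Ch^{3/2}$, and so

$$\int_{S_h}|p-\nu|\le Ch^{5/4}. \tag{3.1}$$

We shall also use an elementary bound. Let $M$ be compactly supported and smooth up to $\Gamma$ from both sides. Then $M-M_h=O(h^2)$ outside $S_h$. For bounded $z$ and smooth $\tilde z$ it follows that

$$\Big|\int(z-z_h)\cdot M\Big|\le Ch^2+C\int_{S_h}|z-\tilde z|. \tag{3.2}$$

### 3.2 A Balance Law

Write $b=[w]$. Where $b\ne0$ put

$$B=\frac b{|b\odot\nu|}=\cos\theta\,\nu+\sqrt2\sin\theta\,\tau,\qquad n=B\odot\nu .$$

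Thus $n$ is the value of $N$ on $\Gamma$. A priori $\theta$ is merely measurable. The following law plays the role of Hencky's relation along a slip line (cf. [Hil50]).

**Lemma 5 (Balance law)** *Let $[u]>0$ and $|b|\ge c>0$ on $\Gamma$. Then $\theta$ can be chosen continuous, and with $G(\theta)=\int_0^\theta\cos^2$ we have*

$$G(\theta)'=\sqrt2\,\big(\kappa(1+\sin^2\theta)-\cos\theta\big). \tag{3.3}$$

*If $b=a$, this is equation (1.3) with $s=1$.*

*Proof* Lemma 3, (3.1) and (3.2) give $\mathcal D(h)\le Ch^{5/4}$, and hence $\int_\Gamma\varepsilon_h^2\,d\sigma\le Ch^{5/4}$. Applying (2.2) on overlapping balls of radius $4h$ yields

$$\sup_{|l|\le h}\|n(\cdot+l)-n\|_{L^2}^2\le Ch^{5/4},\qquad\int_{S_h}|q-n|^2\le Ch^{9/4}. \tag{3.4}$$

So $n$ and $B=2n\nu-(\nu\cdot n\nu)\nu$ lie locally in $H^{3/5}$ and are continuous. The same holds for $\theta$. The mollification $B^h$ of $B$ in $\sigma$ at scale $h$ satisfies $\|B^h-B\|_2\le Ch^{5/8}$ and $\|(B^h)'\|_2\le Ch^{-3/8}$.

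Test $p=-\mathrm{div}\,q$ on $S_h^+$ with $(h-t)\xi(\sigma)$, where $\xi$ is smooth and compactly supported. Since $q\nu=n\nu$ on $\Gamma$,

$$\int_{S_h^+}\xi\cdot(n-q)\nu\,dx=\iint(h-t)\big(j\,\xi\cdot p-\xi'\cdot q\tau\big)\,dt\,d\sigma-\frac{h^2}2\int\kappa\,\xi\cdot n\nu\,d\sigma .$$

Take $\xi=\zeta B^h$ with a cutoff $\zeta\ge0$. By (3.1) and (3.4), the right side equals $\frac{h^2}2\Lambda(\xi)+O(h^{9/4})$, where

$$\Lambda(\xi)=\int\big(\xi\cdot\nu-\xi'\cdot n\tau-\kappa\,\xi\cdot n\nu\big)d\sigma .$$

The left side is at least $-Ch^{9/4}$, by (3.4) and because $B\cdot(n-q)\nu=1-q:n\ge0$.

As $\Lambda$ is continuous on $H^{1/2}$, we conclude that $\Lambda(\zeta B)\ge0$. Exchanging the sides reverses the sign of $\Lambda$, so $\Lambda(\zeta B)=0$.

For smooth $\theta$ we have $n\tau=\sin\theta\,\nu/\sqrt2$ and $B\cdot n\nu=1$, and therefore

$$\Lambda(\zeta B)=\int\zeta\,B\cdot(\nu+n'\tau)\,d\sigma=\int\Big(\zeta\big(\cos\theta-\kappa(1+\sin^2\theta)\big)-\frac{\zeta'G(\theta)}{\sqrt2}\Big)d\sigma . \tag{3.5}$$

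The equality of the outer terms extends to $\theta\in H^{3/5}$ by approximation. This proves (3.3).

If $b=a$, write $e=\cos\omega\,\nu+\sin\omega\,\tau$ and $g=|e\odot\nu|$. Then $\omega'=\kappa$ and $2g^2=1+\cos^2\omega$. Moreover

$$\cos\theta=\frac{\cos\omega}g,\qquad1+\sin^2\theta=\frac1{g^2},\qquad\theta'=\frac\kappa{\sqrt2g^2}.$$

Hence (3.3) becomes $\kappa=2g^3\cos\omega$, which is (1.3). ∎

### 3.3 The Shape of Creases

By itself, (3.3) is an equation for $\theta$ and can be solved locally on any curve. The essential point is that curvature forces $b=a$.

**Theorem 1 (Shape of creases)** *Let $\beta>0$, and suppose that $\partial\mathrm{GTV}_\beta(u)$ contains an element $\eta$ belonging to $L^r(\Omega)$ for all $r<\infty$. Then every crease of $u$ is straight or satisfies (1.3) with a constant $s\in\{\pm1\}$ such that $s[u]\ge0$. In particular, no crease is a closed curve.*

*Proof* We write $X\lesssim Y$ if $X\le C_\gamma h^{-\gamma}Y$ for every $\gamma>0$. In Steps 1–5 we work on a subarc where $\kappa\ne0$, $a\cdot\tau\ne0$ and $[u]\ne0$. Replacing $u$ by $-u$ if necessary, we take $[u]>0$.

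*Step 1: Traces.* Average $p\cdot W=|W|$ over thin strips and use (3.1). This gives $W^\pm=\lambda^\pm\nu$ with $\lambda^\pm\ge0$. Hence

$$b=a-\lambda\nu,\qquad\lambda=\lambda^+-\lambda^-.$$

In particular $b\cdot\tau=a\cdot\tau\ne0$, so Lemma 5 applies and $\sin\theta\ne0$ almost everywhere. The zeros of $\cos\theta$ are isolated, because $G(\theta)'=2\sqrt2\kappa\ne0$ there.

Thus $\sin\theta\cos\theta\ne0$ on an open dense set, and we pass to an arc within it. There $\theta$ is smooth by (3.3), and so are $B$, $n$, $b$ and $\lambda$. We shall prove that $\lambda^\pm=0$.

*Step 2: Uniform estimates for the dual variables.* Let $F_p$ and $F_q$ be the functions of Lemma 4 for $y=p-\nu$ and $y=(q-n)B$.

For the first field, Hölder's inequality gives $\int_{P_{2\ell}}|\mathrm{div}\,y|\lesssim\ell h$ whenever $\ell\ge h^{1/2}$. Therefore

$$|F_p|\lesssim h^{1/2},\qquad\int_{P_\ell}|p-\nu|^2\lesssim\ell h^2\quad(\ell\ge h^{1/2}). \tag{3.6}$$

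The second field has zero normal trace and satisfies $-y\cdot\nu=1-q:n\ge\frac12|q-n|^2$. We have $\mathrm{div}\,n=n'\tau/j$, and $B\cdot(\nu+n'\tau)=0$ by (3.5). It follows that

$$|\mathrm{div}\,y|\le C\big(|p-\nu|+|q-n|+|t|\big).$$

The right side is bounded, so Lemma 4 gives $\int_{P_\ell}|q-n|^2\le C\ell h^2$ for $\ell\ge h^{1/2}$. Together with (3.6) this improves the bound on the divergence to $\int_{P_{2\ell}}|\mathrm{div}\,y|\lesssim\ell h^{3/2}$. We apply Lemma 4 again with $\ell=h^{1/4}$ and sum over boxes to obtain

$$|F_q|\lesssim h^{3/4},\qquad\int_{S_h}|q-n|\lesssim h^{7/4}. \tag{3.7}$$

*Step 3: The mollification estimate off the crease.* Let $\varphi$ be supported near our arc. Denote by $\mathcal D_0(h)$ the quantity $\mathcal D(h)$ with the contribution of $\Gamma$ removed. We claim that

$$\mathcal D_0(h)\lesssim h^{7/4}. \tag{3.8}$$

First, Lemma 3, (3.2) and (3.6) give $\mathcal D\lesssim h^{3/2}$, and hence $|T|\lesssim h^{7/4}$.

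Put $V=\lambda(\sigma)\max\{t,0\}$. The piecewise smooth field $Z=\varphi(\nabla u-\nabla V)$ has the jump $\varphi b$. Let $M$ be its symmetric gradient off $\Gamma$. By the Gauss–Green formula,

$$\int(p-p_h)\cdot Z=\int(q-q_h):M+\int_\Gamma\varphi\,b\cdot(n-q_h)\nu\,d\sigma .$$

The last integral is exactly the contribution of $\Gamma$ to $\mathcal D$. Lemma 3 therefore gives

$$\mathcal D_0=\int(q-q_h):M+\int(\eta-\eta_h)\varphi V-\int(p-p_h)\cdot V\nabla\varphi-T.$$

The first term is $\lesssim h^{7/4}$ by (3.2) and (3.7). The functions $\varphi V$ and $V\nabla\varphi$ are continuous and piecewise smooth. They differ from their mollifications by $O(h)$ in $S_h$ and by $O(h^2)$ elsewhere. The second and third terms are thus $\lesssim h^2$, which proves (3.8).

*Step 4: The directions of $Ew$ and $W$ near the crease.* For $x\in S_h^+$ let $P$ be the box $\{|\sigma-\sigma(x)|<h,\ 0<t<h\}$, which lies in $B_{3h}(x)$. By (2.2), the mean of $|q-N(x)|$ over $P$ is at most $C\varepsilon_{3h}(x)$. Averaging $F_q$ over the base of $P$ gives

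$$|\tau\cdot(N(x)-n)B|\lesssim\varepsilon_{3h}(x)+h^{3/4}.$$

Next test $\mathrm{div}(q-N(x))=-p$ on $P$ with $1-t/h$ times a bump function in $\sigma$. Since $q\nu=n\nu$ on $\Gamma$, we get

$$|(N(x)-n)\nu|\le C\varepsilon_{3h}(x)+Ch.$$

As $B\cdot\tau\ne0$, these two bounds control all entries of the symmetric matrix $N(x)-n$. Averaging $F_p$ in the same way controls $p(x)\cdot\tau$ where $W(x)\ne0$. Thus in $S_h^+$

$$|N-n|\lesssim\varepsilon_{3h}+h^{3/4}\quad|Ew|\text{-a.e.},\qquad|W\cdot\tau|\lesssim(\delta_{3h}+h^{1/2})|W|\quad\text{a.e.} \tag{3.9}$$

*Step 5: The traces of $W$ vanish.* Let $\zeta(\sigma)\ge0$ be a cutoff with $\varphi=1$ near its support on $\Gamma$. Put

$$\phi=\zeta(\sigma)(1-t/h),\qquad\mu=\int_{S_h^+}\phi\,d|Ew|.$$

By (3.8) and (3.9),

$$\int_{S_h^+}\phi\,|N-n|\,d|Ew|\lesssim h^{7/8}\mu^{1/2}+h^{3/4}\mu . \tag{3.10}$$

On the $+$ side we have $Ew=-EW$ and $W^+=\lambda^+\nu$. For $X=\tau\odot\nu$ and for $X=\tau\otimes\tau$, the boundary term in the Gauss–Green formula therefore vanishes:

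$$\int_{S_h^+}\phi\,X:N\,d|Ew|=\int_{S_h^+}W\cdot\mathrm{div}(\phi X)\,dx . \tag{3.11}$$

First take $X=\tau\odot\nu$. Then $\mathrm{div}(\phi X)=-\zeta\tau/(2h)+O(1)$. Since $\int_{S_h^+}|W|\le Ch$, (3.8) and (3.9) show that the right side of (3.11) has modulus

$$\lesssim h^{-1}(h\cdot h^{7/4})^{1/2}+h^{1/2}\lesssim h^{3/8}.$$

Moreover $X:n=\sin\theta/\sqrt2$ has one sign and stays away from zero. With (3.10) we obtain $\mu\lesssim h^{3/8}+h^{7/8}\mu^{1/2}+h^{3/4}\mu$, and hence $\mu\lesssim h^{3/8}$.

Now take $X=\tau\otimes\tau$. Then $X:n=0$. By (3.10) the left side of (3.11) has modulus $\lesssim h^{17/16}$, so it is $o(h)$. On the other hand $\mathrm{div}(\phi X)=j^{-1}(1-t/h)(\zeta'\tau+\zeta\kappa\nu)$, so the right side equals

$$\frac h2\int_\Gamma\zeta\kappa\lambda^+d\sigma+o(h).$$

Since $\kappa\ne0$ and $\zeta$ is arbitrary, $\lambda^+=0$. By symmetry $\lambda^-=0$. Hence $b=a$, and Lemma 5 gives (1.3).

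*Step 6: Conclusion.* Suppose that the crease is not straight, and let $J$ be a component of $\{\kappa\ne0\}$. We have $[u]'=a\cdot\tau$ and $(a\cdot\tau)'=\kappa\,a\cdot\nu$, so the zeros of $[u]$ and $a\cdot\tau$ are isolated in $J$. Therefore (1.3) holds with $s=\mathrm{sign}[u]$ on a dense subset of $J$.

By continuity $e\cdot\nu\ne0$ on $J$, the sign $s$ is constant, and (1.3) holds throughout $J$. This is a smooth autonomous equation for the angle $\omega$, whose equilibria are the zeros of $\cos\omega$. They cannot be reached in finite length, so $J$ is the whole crease. Its tangent turns monotonically by less than $\pi$, so it is not closed. ∎

The curved alternative does occur for local solutions.

**Proposition 1** *Let $\Gamma$ be a compact arc satisfying (1.3) with $s=1$, on which $e\cdot\tau\ne0$. Let $u$ be affine on both sides, with $[u]>0$ and $[\nabla u]$ a positive multiple of $e$. Then there are a strip $U=S_h$ and a function $\eta\in L^\infty(U)$ with the following property. For every $\alpha>0$ and $f=u+\alpha\eta$, the pair $(u,\nabla u)$ minimizes*

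$$\tfrac12\|v-f\|^2_{L^2(U)}+\alpha\big(|Dv-w|(U)+\beta|Ew|(U)\big)$$

*among its compactly supported perturbations $(v,w)$.*

*Proof* Define $B$, $n$ and $\theta$ from $b=a$. Choose a smooth symmetric $q_1(\sigma)$ with $q_1\nu=-(\nu+n'\tau)$. By (1.3) and (3.5), $n:q_1=0$. Put

$$q=n+tq_1+t^2\big(K\,\mathrm{sign}(t)\,\nu\otimes\nu-L\,\mathrm{sign}(\sin\theta)\,\tau\odot\nu\big).$$

Then $p=-\mathrm{div}\,q$ is Lipschitz and equals $\nu$ on $\Gamma$. With $C$ independent of $K$ and $L$,

$$|p|^2\le1+(C-4K)|t|+O(t^2),\qquad|q|^2\le1+\big(C+2K-\sqrt2L|\sin\theta|\big)t^2+O(|t|^3).$$

Choose $K$ large, then $L$ large, then $h$ small, so that $|p|,|q|\le1$.

Now $|Dv-w|+|Ew|\ge p\cdot(Dv-w)+q:Ew$, with equality at $(u,\nabla u)$. Integrating the perturbation by parts gives the claim with $\eta=-\mathrm{div}\,p$. ∎

## 4 Junctions and Global Structure

We call $u$ *piecewise affine* if it is affine on each component of the complement of finitely many embedded arcs. The arcs are $C^1$ up to their end points, smooth and contained in $\Omega$ between them, and meet only at end points.

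In this section $\Omega$ is convex, $u$ is piecewise affine, and $w=\nabla u$ is an optimal field. By Lemma 1 (i), the last condition is automatic if $|p|<1$ almost everywhere. We only need $\eta\in L^2$.

Since $b=a$, Lemma 5 gives (1.3) on every part of a crease where $[u]\neq0$. On such a part $|[u]|''=s\kappa\,a\cdot\nu\ge0$. So $|[u]|$ is convex along each crease, and its zero set is connected.

After finitely many subdivisions we may therefore assume that $s=\mathrm{sign}[u]\in\{0,\pm1\}$ is constant in the interior of every arc. Creases with $s=0$ have $a\cdot\tau=0$ and are straight.

### 4.1 Junctions

Let $x_0$ be an end point. Orient the arcs at $x_0$ away from it, and denote by $\tau_i,\nu_i,a_i,s_i$ their initial tangents, normals, slope differences and signs. For creases put $n_i=a_i\odot\nu_i/|a_i\odot\nu_i|$. The proof below borrows the Busemann function of a ray from metric geometry (cf. [Bus55]).

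**Lemma 6 (Junctions)**

*(i) Let $x_0\in\Omega$. Either $s_i\tau_i$ is the same vector for all arcs with $s_i\ne0$, or all nonzero $s_i$ agree and all jumps $[u]$ vanish at $x_0$.*

*(ii) Let $x_0\in\Omega$ be an end point of a crease. Then all $n_i$ coincide, all creases at $x_0$ are tangent to one line, and they leave in both of its directions.*

*(iii) Let $x_0\in\partial\Omega$ be an end point of the crease $i$. Then the tangent cone of $\Omega$ at $x_0$ is a half-plane with inner normal $\tau_i$, and $a_i\cdot\tau_i=0$.*

*Proof* Let $p_0,q_0$ be weak-∗ limits of $p(x_0+r\,\cdot)$ and $q(x_0+r\,\cdot)$ along a sequence $r\to0$. Both are divergence free in $\mathbb R^2$, because $p$ is bounded and $r\eta(x_0+r\,\cdot)\to0$ in $L^2_{\rm loc}$. Hence there are Lipschitz maps $\psi$ and $\Psi$, vanishing at $0$, with

$$\partial_v\psi=p_0\cdot v^\perp,\qquad\partial_v\Psi=q_0v^\perp\qquad\text{for all }v.$$

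The rescaled arcs converge in $C^1$ to rays, and the normal traces pass to the limit in the Gauss–Green formula. For $t>0$ we thus have $s_i\psi(t\tau_i)=t$ if $s_i\ne0$, and $a_i\cdot\Psi(t\tau_i)=t|a_i\odot\nu_i|$ for creases.

The constraints show that $\psi$ is $1$-Lipschitz and that

$$a_i\cdot(\Psi(y)-\Psi(x))\le|a_i\odot(y-x)^\perp|. \tag{4.1}$$

Taking $y=t\tau_i$ and letting $t\to\infty$ gives, for all $x\in\mathbb R^2$ and the respective arcs,

$$s_i\psi(x)\ge\tau_i\cdot x,\qquad a_i\cdot\Psi(x)\ge L_i(x):=a_i\cdot n_ix^\perp . \tag{4.2}$$

Suppose that the second inequality is an equality on an open set. Differentiating along $\tau_i$ gives $q_0:n_i=1$, and hence $q_0=n_i$ on that set.

(i) If $s_i=1$ and $s_k=-1$, then (4.2) gives $\tau_k=-\tau_i$. So the first alternative holds if both signs occur. Otherwise the jumps at $x_0$ have one sign and sum to zero, so they all vanish.

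(ii) We have $\sum a_i=0$. Summing (4.2) shows that the linear function $\sum L_i$ is nonpositive, and hence zero. All these inequalities are then equalities, so $q_0=n_i=:n$ for every crease $i$.

If $n$ has rank one, all $\nu_i$ are parallel, and $\sum a_i=0$ forces both directions to occur.

Otherwise $n=c\odot d$ with $c,d$ linearly independent. For each crease, either $\nu_i\parallel c$ and $a_i\parallel d$, or conversely. The vectors $a_i$ of each type sum to zero separately, so a type that occurs does so in both directions. Also $a_i\cdot\tau_i\ne0$, so $s_i\ne0$.

Suppose that both types occur. Then the second alternative of (i) holds. Hence $[u]=a_i\cdot(x-x_0)$ on each crease, and the signs

$$s_i=\mathrm{sign}(a_i\cdot\tau_i)=\mathrm{sign}(\tau_i\cdot n\nu_i)$$

all agree. But $\tau_i\cdot n\nu_i$ equals $-\frac12c^\perp\!\cdot d$ for one type and $\frac12c^\perp\!\cdot d$ for the other. This is a contradiction.

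(iii) Outside the tangent cone $\Psi=0$, so $L_i\le0$ there. The cone is convex and $L_i(\tau_i)>0$, so its interior is the half-plane $\{L_i>0\}$. Applying (4.1) along segments parallel to $\tau_i$ that start on its boundary gives $a_i\cdot\Psi\le L_i$ in the half-plane. Thus $q_0=n_i$ inside and $q_0=0$ outside.

Since $q_0$ is divergence free, $n_i$ annihilates the normal of the half-plane. A product $a_i\odot\nu_i$ is singular only if $a_i\parallel\nu_i$, and its kernel is then spanned by $\tau_i$. ∎

### 4.2 Global Structure

**Theorem 2 (Rigidity)** *Let $\Omega\subset\mathbb R^2$ be bounded and convex, and let $\beta>0$. Let $u$ be piecewise affine with $\partial\mathrm{GTV}_\beta(u)\ne\emptyset$, and suppose that $\nabla u$ is an optimal field. Then*

$$u(x)=v(x)+d\cdot x+\sum_{k=1}^mc_k\,|\nu_k\cdot x-t_k|, \tag{4.3}$$

*where $v$ is piecewise constant. The chords $\Omega\cap\{\nu_k\cdot x=t_k\}$ are pairwise disjoint and meet $\partial\Omega$ orthogonally at both ends.*

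*Proof* Start from any crease. By Lemma 6 (ii) it can be continued through every interior end point as a $C^1$ path of creases. Orient all arcs along this path. Because the $n_i$ agree at junctions, the unit vector $e=a/|a|$ is constant along it.

We claim that $H=s\,e\cdot\tau$ is nondecreasing along the path. On arcs with $s=0$ it vanishes. On the other arcs, (1.3) gives

$$H'=(e\cdot\nu)^2\big(1+(e\cdot\nu)^2\big)^{3/2}/\sqrt2\ \ge0 . \tag{4.4}$$

At a junction $x_0$, the function $H$ can be discontinuous only if $e\cdot\tau\ne0$ and $s$ passes from one nonzero sign to the other. In the outward orientation, the two arcs then have equal signs and opposite tangents. Hence the second alternative of Lemma 6 (i) holds. So $[u]=a\cdot(x-x_0)$ on both arcs, and $H$ jumps from $-|e\cdot\tau|$ to $|e\cdot\tau|$. This proves the claim.

If the path repeated an oriented arc, $H$ would be constant along a closed $C^1$ path. By (4.4) and (1.3) that path would be straight, which is impossible. The path therefore reaches $\partial\Omega$ in both directions.

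At both ends $H=0$ by Lemma 6 (iii), so $H\equiv0$. On an arc with $s\ne0$ this would force $e\cdot\tau=0$ and, by (4.4), $e\cdot\nu=0$. Hence $s\equiv0$, and the path is a chord orthogonal to $\partial\Omega$ at both ends.

By Lemma 6 (ii), distinct chords do not meet in $\Omega$. The relation $\sum a_i=0$ shows that $a$ is constant along each chord, and $a$ is normal to it. Subtracting the corresponding kinks from $u$ leaves a function whose gradient is constant. This is (4.3). ∎

On a rectangle the chords are all parallel to one side, so $\nabla u$ depends on one coordinate only.

Such solutions exist. Let $u$ be continuous and piecewise linear in $x_1$, with kinks more than $2\beta$ apart and more than $\beta$ from the ends. Choose a smooth compactly supported $Q$ with $|Q|\le\beta$, $|Q'|\le1$ and $Q=\pm\beta$ at the kinks, according to their sign. Then $q=Q(x_1)e_1\otimes e_1$ certifies both $Q''\in\partial\mathrm{GTV}_\beta(u)$ and the optimality of $\nabla u$.

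In (4.3) the optimal field is the gradient of a continuous function, so it is also admissible for the infimal convolution. Since $\mathrm{GTV}_\beta\le\mathrm{ICTV}_\beta$ always holds, every solution covered by Theorem 2 satisfies $\mathrm{GTV}_\beta(u)=\mathrm{ICTV}_\beta(u)$.

## 5 Bregman Iteration

Starting from $\eta_0=0$, the Bregman iterate $u_k$ solves (1.1) with data $f+\alpha\eta_{k-1}$, and

$$\eta_k=\eta_{k-1}+(f-u_k)/\alpha\in\partial\mathrm{GTV}_\beta(u_k)$$

(cf. [OBG⁺05, BBBM13]). The first iterate is the solution of (1.1).

**Corollary 1** *Let $f\in L^\infty(\Omega)$ and $\alpha,\beta>0$.*

*(i) Every crease of every $u_k$ is straight or satisfies (1.3).*

*(ii) Let $D\Subset\Omega$ be a smooth domain and $d\ne0$. Then no $u_k$ agrees near $\partial D$ with the sum of an affine function and $(c+d\cdot x)\chi_D$.*

*(iii) If $f$ has a crease that is neither straight nor a solution of (1.3), then $\sum_k\|f-u_k\|_{L^\infty}=\infty$.*

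*Proof* By Lemma 2 every $u_k$ lies in all $L^r$ with $r<\infty$, and hence so does every $\eta_k$. Theorem 1 gives (i) and (ii).

If the sum in (iii) were finite, then $u_k\to f$ and $\eta_k\to\eta$ in $L^\infty$. This would give a bounded $\eta\in\partial\mathrm{GTV}_\beta(f)$, contradicting Theorem 1. ∎

Theorem 1 does not involve the data term. Consider a linear inverse problem whose forward operator has an adjoint with range in $L^\infty$, such as convolution with an $L^2$ kernel or finitely many Fourier measurements. The theorem applies to its regularized least-squares solutions and Bregman iterates. It also shows that the images in (ii) violate the source condition for all these operators and every $\beta$.

## 6 Conclusion and future directions

In the plane, the piecewise affine images that isotropic GTV returns exactly form a narrow class. For bounded data and all parameters, smooth edges with a change of slope are straight or lie on a translating soliton, and Bregman iteration does not lift this restriction. If the gradient itself is an optimal field and the domain is convex, slopes change only across disjoint chords.

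Three questions remain open. We have not classified junctions of creases when the optimal field differs from $\nabla u$. Proposition 1 realizes the soliton only in local solutions, and we do not know whether it occurs in a solution of (1.1). Finally, the proofs use the strict convexity of the Euclidean norms, so they do not cover the anisotropic functional used for the examples in [BBBM13].
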